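\documentclass[a4paper,11pt,oneside]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Trunc}{Trunc}
\DeclareMathOperator{\Sweep}{Sweep}
\DeclareMathOperator{\Expand}{Expand}
\DeclareMathOperator{\GalSolve}{GalSolve}
\DeclareMathOperator{\ResApprox}{ResApprox}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}\newcommand{\cR}{\mathcal R}
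\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}\newcommand{\bD}{\mathbf D}
\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}\newcommand{\bT}{\mathbf T}
\newcommand{\bW}{\mathbf W}\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}\newcommand{\bbf}{\mathbf f}
\newcommand{\bh}{\mathbf h}\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\ue}{\mathsf e}

\title[Adaptive low-rank solvers on nested product index sets]{Adaptive low-rank solvers on nested product index sets: quasi-optimality uniformly in the tensor order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Symmetric elliptic operator equations for tensors of order $J+1$ are considered, with given spectral bounds and a given routine for approximating residuals. A marking rule for Cartesian product index sets is introduced with which an adaptive Galerkin method needs no coarsening. The sum of the mode sizes stays below a fixed multiple of the least one that permits a proportional accuracy, and the rank of the final result is quasi-optimal in the same sense. The constants depend only on the ratio of the spectral bounds and on the parameters of the method, not on $J$. This sharpens a theorem of Bachmayr and Yang on parametric PDEs and extends it to general operators. For a second scheme, a prescribed additive combination of size and rank is quasi-optimal for every iterate, with no assumption on Galerkin solutions. For general operators, this cannot be improved to two separate bounds by any deterministic method that accesses the operator only through polylogarithmically many applications.

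\medskip
\noindent\emph{Keywords.} parametric elliptic PDEs, hierarchical tensors, product index sets, bulk chasing, quasi-optimality

\smallskip
\noindent\emph{Mathematics Subject Classification.} 41A46, 41A63, 65J10, 65N12, 65Y20
\end{abstract}

\maketitle

\section{Introduction}

Diffusion processes in uncertain media are commonly modelled by equations
\begin{equation}\label{eq:pde}
 -\nabla\cdot(a(y)\nabla u(y))=f \ \text{ in } D,\qquad u(y)|_{\partial D}=0,\qquad a(y)=\bar a+\sum_{j\ge1}y_j\theta_j ,
\end{equation}
where the $y_j$ are independent and uniformly distributed on $[-1,1]$, and $\bar a-\sum_j|\theta_j|$ has a positive lower bound. When the first $J$ parameters are about equally influential, Bachmayr and Yang \cite{BY} give each of them its own mode in a hierarchical tensor. The spatial variable and all later parameters share one further mode. Expansion in wavelets and Legendre polynomials then turns \eqref{eq:pde} into an equation $\bA\bu=\bbf$ on $\ell_2(\cG_0\times\dots\times\cG_J)$.

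An adaptive solver has to find both a finite product set $\Lambda_0\times\dots\times\Lambda_J$ and suitable ranks. Let $\cN(\bu,\varepsilon)$ be the least value of $\sum_j\#\Lambda_j$, and $\cR(\bu,\varepsilon)$ the least maximal hierarchical rank, with which $\bu$ can be approximated to accuracy $\varepsilon$. These are our two benchmarks.

The main result of \cite[Theorem~9]{BY} concerns an adaptive Galerkin method that never removes an index. If the contractions $\pi^{(j)}(\bu)$ belong to the approximation classes $\cA^{s_1}$ for $j=0$ and $\cA^{s_2}$ for $j\ge1$, it reaches accuracy $\varepsilon$ with
\begin{equation}\label{eq:old}
 \sum_{j=0}^J\#\Lambda_j\lesssim \Bigl(\frac{(J+1)\norm{\pi^{(0)}(\bu)}_{\cA^{s_1}}}{\varepsilon}\Bigr)^{1/s_1}
 +\sum_{j=1}^J\Bigl(\frac{(J+1)\norm{\pi^{(j)}(\bu)}_{\cA^{s_2}}}{\varepsilon}\Bigr)^{1/s_2},
\end{equation}
where the dependence on $J$ is taken from the proof. Rescaled to an error bound of order $\varepsilon$, the rank estimates read
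\begin{equation}\label{eq:oldrank}
 (J+1)^{2+1/s}(M/\varepsilon)^{1/s}\qquad\text{and}\qquad (J+1)^2(1+|\ln\varepsilon|+\ln J)^{1/\beta}.
\end{equation}
They require the singular values of \emph{all Galerkin solutions} that arise to decay like $Mi^{-s-1/2}$ and $Me^{-c_0i^\beta}$, respectively. The marking rule relies on the fact that each of the modes $1,\dots,J$ can gain only one index per step. It is conjectured in \cite{BY} that the powers of $J$ in the rank bounds can be reduced or removed, and the relation between the ranks of Galerkin solutions and those of $\bu$ is left open.

We work with an arbitrary bounded, self-adjoint and elliptic $\bA$, for which spectral bounds with ratio $\kappa$ and a routine for residual approximation are available. The contributions are as follows.
\begin{enumerate}[(i)]
\item With a new marking rule for product sets and a different rank reduction, the adaptive Galerkin method generates nested index sets and a result $\bu_\varepsilon$ of accuracy $\varepsilon$ such that
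\[
 \sum_{j=0}^J\#\Lambda_j\le C\,\cN(\bu,c\,\varepsilon),\qquad \rank(\bu_\varepsilon)\le 2\,\cR(\bu,\varepsilon/6).
\]
No approximability is assumed, and $C,c$ depend only on $\kappa$ and the parameters of the method (Theorem~\ref{thm:main}). Intermediate ranks are bounded by best approximation ranks of the Galerkin solutions, again with no factor depending on $J$. Corollary~\ref{cor:pde} gives the resulting improvements of \eqref{eq:old} and \eqref{eq:oldrank}.
\item For any prescribed nondecreasing unbounded $\phi\ge1$, a second scheme with nested index sets keeps $\sum_j\#\Lambda_j+\phi(\text{rank})$ quasi-optimal for \emph{every} iterate. The bound involves only $\bu$, and its constants depend only on $\kappa$ (Theorem~\ref{thm:coupled}).
\item Neither the reference to Galerkin solutions in (i) nor the coupling in (ii) can simply be dropped. For operators with the algebraic form of the parametric one, the ranks of Galerkin solutions exceed those of $\bu$ by at most a power of $J+1$ whose exponent is logarithmic in the relative accuracy, and such powers do occur (Theorem~\ref{thm:gal}). For general operators, no deterministic method that accesses $\bA$ only through polylogarithmically many products is quasi-optimal in size and rank separately for all its iterates (Theorem~\ref{thm:lower}).
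\end{enumerate}
As in \cite{BY}, the estimates concern discretization sizes and ranks. The cost of residual approximation, and hence the total work, is not analyzed.

\subsection{Relation to existing works}

For unstructured index sets, optimal rates without coarsening are due to Gantumur, Harbrecht and Stevenson \cite{GHS}. We use their comparison argument and the error reduction estimate in \cite[Prop.~4.2]{Stevenson}. The adaptive low-rank methods of \cite{BD,BCD,AU} all rely on coarsening. Ali and Urban \cite{AU} examine whether it can be avoided for product sets and point out the difficulty of near-minimal marking, which \cite{BY} circumvents for \eqref{eq:pde}. Theorem~\ref{thm:expand} resolves this difficulty in general. Rank bounds for all iterates go back to soft thresholding \cite{BS}. Its recent use in time integration \cite{BJSV}, and the eigensolver of \cite{BKP}, also have constants that grow with the tensor order.

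Several tools are adapted from other areas. The marking rule applies the local ratio technique of Bar-Yehuda and Even \cite{BE}, and it yields a head approximation in the sense of \cite{HIS}. The rank reduction in Section~\ref{sec:solver} and the summation in Section~\ref{sec:sum} are auxiliary, and we prove them for completeness. The former uses the shrinkage rule of Frequent Directions \cite{GLPW} and the principle that thresholding with an enlarged budget is almost non-expansive \cite{JTK,SL}. The latter uses penalized submodular minimization \cite{Fujishige}; related arguments underlie the instance optimality results in \cite{DKS,Zhang}. Rank bounds by polynomials in the operator appear in \cite{KU,BC}, and the lower bound uses a resisting oracle as in \cite{NY}.

\subsection{Outline}

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:solver} provides a solver for Galerkin problems. The marking rule and the main theorem are the subject of Section~\ref{sec:adaptive}. In Section~\ref{sec:ranks} we study what can be said about intermediate ranks in terms of $\bu$ alone.

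\section{Product discretizations and low-rank approximations}\label{sec:setting}

\subsection{Operator equation and discretizations}

Let $J\ge1$, let $\cG_0,\dots,\cG_J$ be at most countable, and set $\cG=\cG_0\times\dots\times\cG_J$. We write $\norm\cdot$ for the norm of $\ell_2(\cG)$ and $\ue_i$ for unit sequences. Throughout, $\bA$ is self-adjoint and satisfies, with known constants,
\begin{equation}\label{eq:ell}
 \gamma\norm\bv^2\le\norm\bv_\bA^2:=\langle\bA\bv,\bv\rangle\le\Gamma\norm\bv^2,\qquad \gamma>0,\quad \kappa=\Gamma/\gamma\ge2 .
\end{equation}
The last condition can be met by enlarging $\Gamma$. Let $\bu=\bA^{-1}\bbf$ with $\bbf\ne0$. For $q=(1-1/\kappa)^{1/2}$ we have
\begin{equation}\label{eq:q}
 \norm{\Id-\Gamma^{-1}\bA}\le q^2,\qquad q\le1-\frac1{2\kappa},\qquad q^{-1}\le\sqrt2 .
\end{equation}

Each $\cG_j$ carries a partial order $\preceq$ in which every element has finitely many predecessors. The trivial order gives the setting of \cite{BY}. Other orders can enforce, for instance, the tree structure used in \cite{BV}. A \emph{discretization} is a tuple $\Lambda=(\Lambda_0,\dots,\Lambda_J)$ of finite, possibly empty, downward closed sets $\Lambda_j\subseteq\cG_j$. We identify it with the set $\{(j,\mu):\mu\in\Lambda_j\}$, so that set operations act componentwise and $|\Lambda|=\sum_j\#\Lambda_j$. We write $[\Lambda]=\Lambda_0\times\dots\times\Lambda_J$ and denote by $\bR_\Lambda$ the multiplication by the indicator function of $[\Lambda]$.

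With $\bA_\Lambda=\bR_\Lambda\bA\bR_\Lambda$, the Galerkin solution $\bu_\Lambda\in\ell_2([\Lambda])$ is defined by $\bA_\Lambda\bu_\Lambda=\bR_\Lambda\bbf$. For $\bw\in\ell_2([\Lambda])$,
\begin{equation}\label{eq:gal}
\begin{gathered}
 \norm{\bu-\bw}_\bA^2=\norm{\bu-\bu_\Lambda}_\bA^2+\norm{\bu_\Lambda-\bw}_\bA^2,\\
 \sqrt\gamma\,\norm{\bu_\Lambda-\bw}_\bA\le\norm{\bR_\Lambda(\bbf-\bA\bw)}\le\sqrt\Gamma\,\norm{\bu_\Lambda-\bw}_\bA .
\end{gathered}
\end{equation}
The second line also holds with $\bu$ and $\Id$ in place of $\bu_\Lambda$ and $\bR_\Lambda$.

Our computational assumptions are those of \cite{BY}. Galerkin residuals are evaluated exactly. For finitely supported $\bw$ and $\xi>0$, a routine $\ResApprox(\bw,\xi)$ returns a finitely supported $\br$ in hierarchical format with $\norm{\br-(\bbf-\bA\bw)}\le\xi$. The \emph{iterates} of a method are the tensors to which $\bA$ is applied, together with the final result. Residuals and untruncated updates are not counted among them.

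\subsection{Hierarchical tensors}

Fix any binary dimension tree for the modes $0,\dots,J$. Number its nodes other than the root as $I_1,\dots,I_{2J}$, with children before parents. Let $\cM_t(\bv)$ be the matricization with row modes $I_t$, let $\sigma_{t,1}(\bv)\ge\sigma_{t,2}(\bv)\ge\dots$ be its singular values, padded with zeros, and put $\rank(\bv)=\max_t\rank\cM_t(\bv)$. We use the following elementary fact.
\begin{itemize}
\item[(F)] An operator that acts only on modes inside $I_t$, or only on modes outside $I_t$, does not increase $\rank\cM_t$. In particular, Kronecker products such as $\bR_\Lambda$ increase no rank.
\end{itemize}
For $\tau>0$, the benchmarks are
\begin{align*}
 \cN(\bv,\tau)&=\min\{|\Lambda|:\ \Lambda\text{ a discretization},\ \norm{\bv-\bR_\Lambda\bv}\le\tau\},\\
 \cR(\bv,\tau)&=\min\{R\in\N:\ \norm{\bv-\bw}\le\tau\text{ for some $\bw$ with }\rank(\bw)\le R\},
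\end{align*}
where $\N=\{1,2,\dots\}$. Truncating the hierarchical singular value decomposition to rank $R$ gives a squared error of at most $\sum_t\sum_{i>R}\sigma_{t,i}(\bv)^2$, see \cite{Grasedyck,Acta}. Consequently,
\begin{align}
 \sigma_{t,i}(\bv)\le Mi^{-s-1/2}\ \text{ for all }t,i\quad&\Longrightarrow\quad \cR(\bv,\tau)\le1+(J/s)^{1/(2s)}(M/\tau)^{1/s},\label{eq:alg}\\
 \sigma_{t,i}(\bv)\le Me^{-c_0i^\beta}\ \text{ for all }t,i\quad&\Longrightarrow\quad \cR(\bv,\tau)\le C_0(1+|\ln\tau|+\ln J)^{1/\beta},\label{eq:exp}
\end{align}
where $M,s,c_0,\beta>0$, and $C_0$ depends only on $M,c_0,\beta$.

The contraction $\pi^{(j)}(\bv)\in\ell_2(\cG_j)$ has the entries $(\sum_{\nu:\,\nu_j=\mu}|\bv_\nu|^2)^{1/2}$, $\mu\in\cG_j$. It can be computed within the hierarchical format \cite{BD}. For a sequence $p$, the quantity $\norm p_{\cA^s}$ is the supremum over $N\ge0$ of $(N+1)^s$ times its best $N$-term error in $\ell_2$.

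\subsection{The parametric problem}

For \eqref{eq:pde} one has $\cG_j=\N_0$ for $j\ge1$, and
\begin{equation}\label{eq:param}
 \bA=\bar\bA\otimes\Id+\sum_{j=1}^J\bB_j\otimes\bN_j,\qquad \bbf=\bar\bbf\otimes\ue_0\otimes\dots\otimes\ue_0 .
\end{equation}
Here $\bar\bA$ and $\bB_j$ act on mode $0$, and $\bN_j$ acts on mode $j$ as multiplication by $y_j$ in the orthonormal Legendre basis. The constants $\gamma,\Gamma$ do not depend on $J$; see \cite[Secs.~2 and~3]{BY}. We use trivial orders for this problem.

Since $\bN_j$ raises degrees by at most one, $n$ Richardson steps of size $\Gamma^{-1}$, started from zero, give a tensor with degrees below $n$ in the modes $1,\dots,J$. Its error is at most $e^{-n/\kappa}\norm\bu$. Allowing an error $\tau/2$ for these modes and $\tau/2$ for mode $0$, we obtain
\begin{equation}\label{eq:Nparam}
 \cN(\bu,\tau)\le\bigl(2\norm{\pi^{(0)}(\bu)}_{\cA^{s_1}}/\tau\bigr)^{1/s_1}+J\bigl\lceil\kappa\ln^+(2\norm\bu/\tau)\bigr\rceil .
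\end{equation}

\section{A low-rank solver for Galerkin problems}\label{sec:solver}

\subsection{Rank reduction by shrinkage}

Let $\bx$ be finitely supported and $R\in\N$. Set $\bx_0=\bx$. For $t=1,\dots,2J$, let $\sigma_i$ and $U_i$ be the singular values and left singular vectors of $\cM_t(\bx_{t-1})$, and define
\[
 \bT_t=\sum_{i:\,\sigma_i>\sigma_{R+1}}\bigl(1-\sigma_{R+1}^2/\sigma_i^2\bigr)^{1/2}U_iU_i^\top,\qquad \bx_t=\bT_t\bx_{t-1}.
\]
The operator $\bT_t$ acts on the modes in $I_t$ and is extended by the identity on the others. With $\bT=\bT_{2J}\cdots\bT_1$, we put $\Trunc_R(\bx)=\bT^*\bT\bx$. Like soft thresholding, this takes one singular value decomposition per node.

\begin{lemma}\label{lem:trunc}
The tensor $\Trunc_R(\bx)$ has rank at most $R$ and is supported in every product set containing $\supp\bx$. For all $\bv\in\ell_2(\cG)$ with $\rank(\bv)\le\ell\le R$,
\[
 \norm{\Trunc_R(\bx)-\bv}^2\le\Bigl(1-\frac{\ell}{R+1}\Bigr)^{-1}\norm{\bx-\bv}^2 .
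\]
In particular, $\norm{\Trunc_R(\bx)-\bv}\le q^{-1}\norm{\bx-\bv}$ if $R\ge\kappa\ell$.
\end{lemma}

\begin{proof}
For $t'<t$, the node $I_{t'}$ is contained in $I_t$ or disjoint from it. Since $\Trunc_R(\bx)=\bT_1\cdots\bT_{t-1}(\bT_t\by)$ for some $\by$, and $\rank\cM_t(\bT_t\by)\le R$, the rank bound follows from (F). By induction on $t$, the vectors $U_i$ are supported in the corresponding factors of any product set containing $\supp\bx$. This gives the statement on supports.

Let $\bD_t=(\Id-\bT_t^2)^{1/2}\bT_{t-1}\cdots\bT_1$. By telescoping, $\bW\by=(\bT\by,\bD_1\by,\dots,\bD_{2J}\by)$ defines a linear isometry $\bW$. The matrix $X=\cM_t(\bD_t\bx)$ has the singular values $\min\{\sigma_i,\sigma\}$, where $\sigma=\sigma_{R+1}$. By (F), the matrix $Y=\cM_t(\bD_t\bv)$ has rank at most $\ell$. In Hilbert--Schmidt norms, therefore,
\[
 \norm{X-Y}^2\ge(R+1)\sigma^2-2\sigma\sqrt\ell\,\norm Y+\norm Y^2\ge\Bigl(1-\frac\ell{R+1}\Bigr)\norm Y^2 .
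\]
Since $\Trunc_R(\bx)-\bv=\bW^*\bigl((\bT\bx,0,\dots,0)-\bW\bv\bigr)$, it follows that
\[
 \norm{\Trunc_R(\bx)-\bv}^2\le\norm{\bT(\bx-\bv)}^2+\sum_t\norm{\bD_t\bv}^2\le\Bigl(1-\frac\ell{R+1}\Bigr)^{-1}\norm{\bW(\bx-\bv)}^2 .\qedhere
\]
\end{proof}

\subsection{Truncated Richardson iteration}

Fix $\eta\in(0,1)$. Algorithm~\ref{alg:gal} doubles the rank until a fixed number of steps suffices.

\begin{algorithm}[ht]
\caption{$\GalSolve(\Lambda,\bw,\tau)$}\label{alg:gal}
\begin{algorithmic}[1]
\For{$R=1,2,4,\dots$}
 \State $\bz\gets\bw$
 \State repeat $\lceil2\kappa\ln(4\kappa/\eta)\rceil$ times: $\bz\gets\Trunc_R\bigl(\bz+\Gamma^{-1}\bR_\Lambda(\bbf-\bA\bz)\bigr)$
 \State \textbf{if} $\norm{\bR_\Lambda(\bbf-\bA\bz)}\le\tau$ \textbf{then return} $\bz$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:gal}
Let $\tau>0$ and $\bw\in\ell_2([\Lambda])$ with $\norm{\bR_\Lambda(\bbf-\bA\bw)}\le2\tau/\eta$. Then Algorithm~\ref{alg:gal} terminates. All iterates computed in line~3 belong to $\ell_2([\Lambda])$ and have rank at most $2\kappa\,\cR(\bu_\Lambda,\zeta)$, where $\zeta=\tau/(10\kappa\Gamma)$.
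\end{prop}

\begin{proof}
The statement on supports follows from Lemma~\ref{lem:trunc}. Let $R\ge\kappa\cR(\bu_\Lambda,\zeta)$, and choose $\bv$ of rank at most $\cR(\bu_\Lambda,\zeta)$ with $\norm{\bu_\Lambda-\bv}\le\zeta$. By Lemma~\ref{lem:trunc} and \eqref{eq:q}, one step turns an error $d=\norm{\bz-\bu_\Lambda}$ into at most
\[
 \zeta+q^{-1}(q^2d+\zeta)\le qd+(1+\sqrt2)\zeta .
\]
Initially $d\le2\tau/(\eta\gamma)$, so the final error is at most $\frac{\eta}{4\kappa}\cdot\frac{2\tau}{\eta\gamma}+5\kappa\zeta=\tau/\Gamma$. The test is thus passed, at the latest, by the first power of two with $R\ge\kappa\cR(\bu_\Lambda,\zeta)$.
\end{proof}

\section{Adaptive Galerkin method and quasi-optimality}\label{sec:adaptive}

\subsection{Refinement of product index sets}

Every entry of a residual contributes to $J+1$ contractions, so that selecting the largest contractions can count the same entry $J+1$ times. We avoid this by charging each new index an amount $\lambda$, which is subtracted from the squared entries that require this index.

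For $i=(j,\mu)$, let $\bP_i$ be the multiplication by the indicator function of $\{\nu\in\cG:\nu_j\succeq\mu\}$. If $\br$ is finitely supported, then $\bP_i\br\neq0$ for only finitely many $i$.

\begin{algorithm}[ht]
\caption{$\bar\Lambda=\Sweep(\br,\Lambda,\lambda)$}\label{alg:sweep}
\begin{algorithmic}[1]
\State $\bx\gets\br$
\For{each $i\notin\Lambda$ with $\bP_i\br\ne0$, one mode after another}
 \If{$\norm{\bP_i\bx}^2\le\lambda$}
  \State $\bx\gets\bx-\bP_i\bx$
 \Else
  \State $\bx\gets\bx-\bP_i\bx+(1-\lambda/\norm{\bP_i\bx}^2)^{1/2}\,\bP_i\bx$
 \EndIf
\EndFor
\State \textbf{return} $\bar\Lambda=\Lambda\cup\{i:\bP_i\bx\ne0\}$
\end{algorithmic}
\end{algorithm}

The steps of Algorithm~\ref{alg:sweep} in mode $j$ only rescale rows of the $j$th mode frame, and the norms they require can be read off from $\pi^{(j)}(\bx)$. A sweep therefore needs one contraction per mode and increases no rank. The next lemma says that the part of $\br$ it leaves out is small on every product set with few new indices.

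\begin{lemma}\label{lem:sweep}
Let $\Lambda$ be a discretization, $\br$ finitely supported and $\lambda>0$. Then $\bar\Lambda=\Sweep(\br,\Lambda,\lambda)$ is a discretization containing $\Lambda$, and for every discretization $S$,
\begin{equation}\label{eq:sweep}
 \lambda\,|\bar\Lambda\setminus\Lambda|\le\norm\br^2,\qquad \norm{\bR_S(\Id-\bR_{\bar\Lambda})\br}^2\le\lambda\,|S\setminus\Lambda| .
\end{equation}
\end{lemma}

\begin{proof}
The set $\{i:\bP_i\bx\ne0\}$ is finite and downward closed, and the final $\bx$ is supported in $[\bar\Lambda]$. No step increases the modulus of an entry, and the step for $i$ lowers $\norm\bx^2$ by exactly $\min\{\lambda,\norm{\bP_i\bx}^2\}$. If $i\in\bar\Lambda\setminus\Lambda$, then $\bP_i\bx$ was not annihilated in this step, so the decrease was $\lambda$. This proves the first inequality.

If $i\notin S$, then $\bR_S\bP_i=0$ because $S$ is downward closed. Hence $\norm{\bR_S\bx}^2$ changes only in the steps with $i\in S\setminus\Lambda$, each time by at most $\lambda$. For the final $\bx$, which vanishes outside $[\bar\Lambda]$, we conclude
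\[
 \norm{\bR_S(\Id-\bR_{\bar\Lambda})\br}^2\le\sum_{\nu\in[S]}\bigl(|\br_\nu|^2-|\bx_\nu|^2\bigr)\le\lambda\,|S\setminus\Lambda| .\qedhere
\]
\end{proof}

For $\br\ne0$ and $\alpha\in(0,1)$, the procedure $\Expand(\br,\Lambda,\alpha)$ evaluates $\bar\Lambda=\Sweep(\br,\Lambda,2^{-n}\norm\br^2)$ for $n=0,1,2,\dots$ and returns the first result that satisfies the bulk criterion $\norm{\bR_{\bar\Lambda}\br}\ge\alpha\norm\br$.

\begin{theorem}\label{thm:expand}
The procedure $\Expand$ terminates. If $\alpha'>\alpha$ and $S$ is any discretization with $\norm{\bR_S\br}\ge\alpha'\norm\br$, its result satisfies
\[
 |\bar\Lambda\setminus\Lambda|\le\frac{2}{\alpha'^2-\alpha^2}\,|S\setminus\Lambda| .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:sweep}, a sweep with parameter $\lambda$ yields
\[
 \norm{\bR_{\bar\Lambda}\br}^2\ge\norm{\bR_S\bR_{\bar\Lambda}\br}^2\ge\alpha'^2\norm\br^2-\lambda|S\setminus\Lambda| .
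\]
Choosing $[S]\supseteq\supp\br$ and $\alpha'=1$ shows termination. For $\lambda=\norm\br^2$, every step annihilates $\bP_i\bx$, so that $\bar\Lambda=\Lambda$. If a smaller $\lambda$ is accepted, then $2\lambda$ was rejected, and thus $2\lambda|S\setminus\Lambda|>(\alpha'^2-\alpha^2)\norm\br^2$. Together with $|\bar\Lambda\setminus\Lambda|\le\norm\br^2/\lambda$, this is the assertion.
\end{proof}

\begin{remark}
Sorting contractions does not achieve this. Take trivial orders, $\Lambda=\emptyset$, $\alpha^2<\frac12$, and
\[
 \br=(2n)^{-1/2}\sum_{i=1}^n\ue_i^{\otimes(J+1)}+(4n)^{-1/2}\sum_{i=n+1}^{3n}\ue_i\otimes\ue_0^{\otimes J}.
\]
Adding indices by decreasing contraction requires at least $2\alpha^2n(J+1)$ of them to meet the bulk criterion, whereas $2n+J$ indices capture half of $\norm\br^2$.
\end{remark}

\subsection{Summation over refinement steps}\label{sec:sum}

Bounding each increment by a value of $\cN(\bu,\cdot)$ would suffice for algebraic rates, but can lose a logarithm otherwise. We therefore count only the indices that are not yet present. Let $\cE(S)=\norm{\bu-\bR_S\bu}^2$. Since $[S\cap S']=[S]\cap[S']$ and $[S\cup S']\supseteq[S]\cup[S']$, this function is submodular:
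\begin{equation}\label{eq:submod}
 \cE(S\cap S')+\cE(S\cup S')\le\cE(S)+\cE(S').
\end{equation}

\begin{lemma}\label{lem:sum}
Let $0<\rho<1$ and $t_0,\dots,t_k>0$ with $t_{l+1}\le\rho^2t_l$. Let $\Lambda^0,\dots,\Lambda^k$ be discretizations with $\cE(\Lambda^l)\le Lt_l$. Then there are discretizations $S^l$ with $\cE(S^l)\le t_l$ and
\[
 \sum_{l=0}^k|S^l\setminus\Lambda^l|\le\frac{8L}{1-\rho^2}\,\cN\bigl(\bu,\sqrt{t_k/2}\bigr).
\]
\end{lemma}

\begin{proof}
Where $t_l\ge\norm\bu^2$ we take $S^l=\emptyset$, so we may assume $t_0<\norm\bu^2$. For $n\in\mathbb Z$, let
\[
 F_n=\min_S\bigl(|S|+2^n\cE(S)\bigr).
\]
The minimum is attained. Indeed, a minimizing sequence has bounded cardinalities, and along a subsequence the indicator functions converge pointwise. The limit is a discretization, and it is a minimizer by Fatou's lemma and dominated convergence. Let $S_n$ be a minimizer and $E_n=\cE(S_n)$. Comparing $S_n$ with $S_n\cap\Lambda$ and using \eqref{eq:submod}, we find for every discretization $\Lambda$ that
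\begin{equation}\label{eq:new}
 |S_n\setminus\Lambda|\le2^n\bigl(\cE(S_n\cap\Lambda)-\cE(S_n)\bigr)\le2^n\cE(\Lambda).
\end{equation}

If $2^n\norm\bu^2<1$, then $S_n=\emptyset$ and $E_n=\norm\bu^2$. Moreover, $E_n\le2^{-n}|S|+\cE(S)$ for every $S$, so $E_n\to0$ as $n\to\infty$. Hence there is a least $n_l$ with $E_{n_l}\le t_l$, and $n_l\le n_k$. Set $S^l=S_{n_l}$ and $p=n_k-1$. All $t_l$ with $n_l=n+1$ are smaller than $E_n$, so their sum is at most $E_n/(1-\rho^2)$. By \eqref{eq:new},
\[
 \sum_{l=0}^k|S^l\setminus\Lambda^l|\le L\sum_{l=0}^k2^{n_l}t_l\le\frac L{1-\rho^2}\sum_{n\le p}2^{n+1}E_n .
\]
Since $F_{n-1}\le|S_n|+2^{n-1}E_n=F_n-2^{n-1}E_n$, the last sum is at most $4F_p$. Finally, with $N=\cN(\bu,\sqrt{t_k/2})$ and $t_k<E_p$,
\[
 F_p\le N+2^{p-1}t_k\le N+\tfrac12F_p ,
\]
which gives $F_p\le2N$.
\end{proof}

\subsection{Complexity}

The parameters of Algorithm~\ref{alg:main} are subject to the same conditions as in \cite{BY},
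\begin{equation}\label{eq:par}
 0<\delta<\alpha<1,\qquad\frac{\alpha+\delta}{1-\delta}<\kappa^{-1/2},\qquad0<\eta<\frac{(1-\delta)(\alpha-\delta)}{(1+\delta)\kappa}.
\end{equation}

\begin{algorithm}[ht]
\caption{Adaptive Galerkin method with target accuracy $\varepsilon$}\label{alg:main}
\begin{algorithmic}[1]
\State $\Lambda^0\gets\emptyset$, $\bw_0\gets0$, $\xi\gets\norm\bbf$
\For{$k=0,1,2,\dots$}
 \Repeat
  \State $\xi\gets\xi/2$, \ $\br_k\gets\ResApprox(\bw_k,\xi)$, \ $\varepsilon_k\gets(\norm{\br_k}+\xi)/\gamma$
 \Until{$\xi\le\delta\norm{\br_k}$ or $\varepsilon_k\le\varepsilon/6$}
 \If{$\varepsilon_k\le\varepsilon/6$}
  \State \textbf{return} $\bu_\varepsilon=\Trunc_R(\bw_k)$ for the least $R\in\N$ with $\norm{\bu_\varepsilon-\bw_k}\le5\varepsilon/6$
 \EndIf
 \State $\Lambda^{k+1}\gets\Expand(\br_k,\Lambda^k,\alpha)$
 \State $\bw_{k+1}\gets\GalSolve(\Lambda^{k+1},\bw_k,\eta\norm{\br_k})$, \ $\xi\gets\norm{\br_k}$
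\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ell} and \eqref{eq:par}. There are $C,c>0$, depending only on $\kappa,\alpha,\delta,\eta$, with the following properties. For every $\varepsilon>0$, Algorithm~\ref{alg:main} stops at some $k=K\le C(1+\ln^+(\norm\bu/\varepsilon))$, and $\norm{\bu-\bw_k}\le\varepsilon_k$ for $k\le K$. Moreover:
\begin{enumerate}[{\rm(i)}]
\item The discretizations are nested, and $|\Lambda^{k+1}|\le C\,\cN(\bu,c\,\varepsilon_k)$ for all $k<K$.
\item The result is supported in $[\Lambda^K]$ and satisfies
\[
 \norm{\bu-\bu_\varepsilon}\le\varepsilon,\qquad\sum_{j=0}^J\#\Lambda^K_j\le C\,\cN(\bu,c\,\varepsilon/6),\qquad\rank(\bu_\varepsilon)\le2\,\cR(\bu,\varepsilon/6).
\]
\item For $k<K$, all iterates computed by $\GalSolve$ in step $k$, including $\bw_{k+1}$, have rank at most $2\kappa\,\cR(\bu_{\Lambda^{k+1}},c\,\varepsilon_k)$.
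\end{enumerate}
\end{theorem}

\begin{proof}
Write $\be_k=\bu-\bw_k$. The loop in lines 3--5 ends, because $\gamma\varepsilon_k<(1+1/\delta)\xi$ as long as its first condition fails. Clearly $\norm{\be_k}\le\varepsilon_k$. In any step in which the algorithm does not stop, we have $0<\xi\le\delta\norm{\br_k}$. Since \eqref{eq:par} implies $\delta<1/3$, this gives
\begin{equation}\label{eq:res}
 (1-\delta)\norm{\br_k}\le\norm{\bA\be_k}\le\gamma\varepsilon_k\le(1+\delta)\norm{\br_k}\le2\sqrt\Gamma\,\norm{\be_k}_\bA .
\end{equation}
In particular, Proposition~\ref{prop:gal} applies with $\tau=\eta\norm{\br_k}\ge\eta\gamma\varepsilon_k/2$. This proves (iii) for any $c\le\eta/(20\kappa^2)$.

\emph{Error reduction.} Let $\Lambda=\Lambda^{k+1}$. The bulk criterion implies $\norm{\bR_\Lambda\bA\be_k}\ge(\alpha-\delta)\norm{\br_k}$. By \eqref{eq:gal} and \eqref{eq:res},
\[
 \norm{\bu_\Lambda-\bw_k}_\bA\ge\frac{\alpha-\delta}{(1+\delta)\sqrt\kappa}\norm{\be_k}_\bA,\qquad
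 \norm{\bu_\Lambda-\bw_{k+1}}_\bA\le\frac{\eta\sqrt\kappa}{1-\delta}\norm{\be_k}_\bA .
\]
Using the identity in \eqref{eq:gal} for $\bw_k$ and $\bw_{k+1}$, we obtain $\norm{\be_{k+1}}_\bA\le\rho\norm{\be_k}_\bA$ with
\[
 \rho^2=1-\frac{(\alpha-\delta)^2}{(1+\delta)^2\kappa}+\frac{\eta^2\kappa}{(1-\delta)^2}<1 .
\]
Thus $\varepsilon/6<\varepsilon_k\le2\kappa\rho^k\norm\bu$ whenever the algorithm continues, which bounds $K$.

\emph{Discretization sizes.} By \eqref{eq:par}, we can fix $\vartheta\in(0,1)$ such that
\[
 \alpha'=(1-\delta)\sqrt{(1-\vartheta)/\kappa}-\delta>\alpha .
\]
Let $k<K$, and set $t_l=\vartheta\norm{\be_l}_\bA^2/\Gamma>0$ for $l\le k$. Then $t_{l+1}\le\rho^2t_l$ and $\cE(\Lambda^l)\le\norm{\be_l}^2\le(\kappa/\vartheta)t_l$. Take $S^l$ from Lemma~\ref{lem:sum} and put $S=S^l\cup\Lambda^l$. Then $\norm{\bu-\bu_S}_\bA^2\le\Gamma\cE(S)\le\vartheta\norm{\be_l}_\bA^2$, and since $\bw_l\in\ell_2([S])$, \eqref{eq:gal} yields
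\[
 \norm{\bR_S\bA\be_l}\ge\sqrt\gamma\,\norm{\bu_S-\bw_l}_\bA\ge\sqrt{\gamma(1-\vartheta)}\,\norm{\be_l}_\bA\ge\sqrt{(1-\vartheta)/\kappa}\,\norm{\bA\be_l}.
\]
Hence $\norm{\bR_S\br_l}\ge\alpha'\norm{\br_l}$. Theorem~\ref{thm:expand} and Lemma~\ref{lem:sum} now give
\[
 |\Lambda^{k+1}|\le\frac2{\alpha'^2-\alpha^2}\sum_{l=0}^k|S^l\setminus\Lambda^l|
 \le\frac{16\kappa}{\vartheta(\alpha'^2-\alpha^2)(1-\rho^2)}\,\cN\bigl(\bu,\sqrt{t_k/2}\bigr).
\]
By \eqref{eq:res}, $\sqrt{t_k/2}\ge\sqrt\vartheta\,\varepsilon_k/(3\kappa)$. So (i) holds with $c=\min\{\sqrt\vartheta/(3\kappa),\eta/(20\kappa^2)\}$.

\emph{The final result.} The size bound in (ii) is trivial for $K=0$, and otherwise follows from (i) and $\varepsilon_{K-1}>\varepsilon/6$. Let $\ell=\cR(\bu,\varepsilon/6)$. There is $\bv$ of rank at most $\ell$ with $\norm{\bw_K-\bv}\le\varepsilon/3$, so Lemma~\ref{lem:trunc} gives
\[
 \norm{\Trunc_{2\ell}(\bw_K)-\bw_K}\le(1+\sqrt2)\varepsilon/3<5\varepsilon/6 .
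\]
The selected $R$ is thus at most $2\ell$. The support is preserved by Lemma~\ref{lem:trunc}, and $\norm{\bu-\bu_\varepsilon}\le\varepsilon$ by the triangle inequality.
\end{proof}

Inserting \eqref{eq:alg}, \eqref{eq:exp} and \eqref{eq:Nparam}, we obtain the counterpart of \eqref{eq:old} and \eqref{eq:oldrank}.

\begin{cor}\label{cor:pde}
In addition to the assumptions of Theorem~\ref{thm:main}, let $\bA$ and $\bbf$ be as in \eqref{eq:param}, let $\pi^{(0)}(\bu)\in\cA^{s_1}$, and let $0<\varepsilon\le\norm\bu$. Then
\[
 \sum_{j=0}^J\#\Lambda_j^K\lesssim\bigl(\norm{\pi^{(0)}(\bu)}_{\cA^{s_1}}/\varepsilon\bigr)^{1/s_1}+J\bigl(1+\ln(\norm\bu/\varepsilon)\bigr).
\]
If the singular values of $\bu$ decay as in \eqref{eq:alg} or \eqref{eq:exp}, then, respectively,
\[
 \rank(\bu_\varepsilon)\lesssim1+J^{1/(2s)}(M/\varepsilon)^{1/s}\qquad\text{or}\qquad\rank(\bu_\varepsilon)\lesssim(1+|\ln\varepsilon|+\ln J)^{1/\beta}.
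\]
If all $\bu_{\Lambda^k}$ have this decay, as assumed in \cite{BY}, then the same bounds with $\varepsilon_k$ in place of $\varepsilon$ hold for all iterates computed in step $k<K$. The constants depend only on $\kappa,\alpha,\delta,\eta,s_1$, and on $s$ or $M,c_0,\beta$, respectively.
\end{cor}

\begin{remark}
The remaining occurrences of $J$ enter only through the estimates of $\cN$ and $\cR$, not through the solver. In this sense the prefactors discussed in \cite[Remark~11]{BY} are removed. This is achieved by a different rank reduction, and we make no claim about soft thresholding itself. For \eqref{eq:param}, the Galerkin residual of an iterate of rank $R$ has rank at most $(J+1)R+1$, as in \cite{BY}.
\end{remark}

\section{Ranks of intermediate iterates}\label{sec:ranks}

Only part (iii) of Theorem~\ref{thm:main} refers to Galerkin solutions. We now examine to what extent they can be replaced by $\bu$.

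\subsection{Galerkin solutions and exact solutions}

\begin{theorem}\label{thm:gal}
\begin{enumerate}[{\rm(i)}]
\item Let $\bA$ satisfy \eqref{eq:ell} and be a sum of $Q\ge2$ Kronecker products of bounded operators. For every discretization $\Lambda$, $m\in\N$ and $\zeta>0$,
\[
 \cR\Bigl(\bu_\Lambda,\sqrt\kappa\,\bigl(2\zeta+e^{-m/\kappa}\norm{\bu-\bR_\Lambda\bu}\bigr)\Bigr)\le5\,Q^m\,\cR(\bu,\zeta).
\]
\item For $1\le m\le J$, there are $\bA$ and $\bbf$ of the algebraic form \eqref{eq:param}, with $\gamma=\frac12$ and $\Gamma=10$, and a discretization $\Lambda$, such that $\rank(\bu)=1$ and
\[
 \cR\bigl(\bu_\Lambda,9^{-m-1}\norm{\bu-\bR_\Lambda\bu}\bigr)>\frac12\binom Jm .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\norm{\bu-\bv}\le\zeta$ with $\rank(\bv)\le\ell=\cR(\bu,\zeta)$, and set $\by=\bv-\bR_\Lambda\bv$. Then $\rank(\by)\le2\ell$ and $\norm\by\le\zeta+\norm{\bu-\bR_\Lambda\bu}$. The Galerkin projection $\Pi=\bA_\Lambda^{-1}\bR_\Lambda\bA$ has norm at most $\sqrt\kappa$, and
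\[
 \bu_\Lambda=\bR_\Lambda\bv+\Pi\by+\Pi(\bu-\bv).
\]
Define the polynomial $p$ of degree $m-1$ by $1-tp(t)=(1-t/\Gamma)^m$, and let $\tilde\bv=\bR_\Lambda\bv+p(\bA_\Lambda)\bR_\Lambda\bA\by$. Then
\[
 \bu_\Lambda-\tilde\bv=(\Id-\Gamma^{-1}\bA_\Lambda)^m\Pi\by+\Pi(\bu-\bv)
\]
has norm at most $\sqrt\kappa(e^{-m/\kappa}\norm\by+\zeta)$. The operator $p(\bA_\Lambda)\bR_\Lambda\bA$ is a sum of at most $Q+\dots+Q^m\le2Q^m$ Kronecker products. By (F), $\rank(\tilde\bv)\le\ell+4Q^m\ell$.

(ii) Let $\Lambda_0$ consist of the words of length at most $m$ in the letters $1,\dots,J$, including the empty word $\varnothing$. Let $\cG_0=\Lambda_0\cup\{*\}$, and $\Lambda_j=\{0,1\}$ for $j\ge1$. Define $\bC_j\ue_w=\ue_{jw}$ for words $w$ of length less than $m$, and let $\bC_j$ vanish on all other unit sequences. Put
\[
 \bB_j=\sqrt{3/J}\,(\bC_j+\bC_j^*),\qquad\bar\bA=5\Id+\ue_*\ue_\varnothing^\top+\ue_\varnothing\ue_*^\top,\qquad\bar\bbf=5\ue_*+\ue_\varnothing .
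\]
The $\bC_j$ have norm one and orthogonal ranges, so $\norm{\sum_jy_j\bB_j}\le2\sqrt3$ for $y\in[-1,1]^J$. The spectrum of $\bar\bA$ lies in $[4,6]$, and hence that of $\bA$ in $[\frac12,10]$. Since $\bB_j\ue_*=0$, the solution is $\bu=\ue_*\otimes\ue_0^{\otimes J}$, and $\norm{\bu-\bR_\Lambda\bu}=1$.

By mapping $\ue_0\mapsto1$ and $\ue_1\mapsto\omega_j$ in mode $j$, we identify $\ell_2(\{0,1\}^J)$ with the functions of uniformly distributed signs $\omega\in\{\pm1\}^J$. The restriction of $\bN_j$ becomes multiplication by $\omega_j/\sqrt3$. With $\bC(\omega)=J^{-1/2}\sum_j\omega_j\bC_j$, the Galerkin equation reads
\[
 \bigl(5\Id+\bC(\omega)+\bC(\omega)^*\bigr)\bu_\Lambda(\omega)=\ue_\varnothing .
\]
The vectors $g_l=\bC(\omega)^l\ue_\varnothing$, $0\le l\le m$, are orthonormal. On their span, the operator on the left acts as the tridiagonal matrix $H$ with diagonal entries $5$ and off-diagonal entries $1$. Thus $\bu_\Lambda(\omega)=\sum_la_lg_l$ with coefficients independent of $\omega$. Cramer's rule and Hadamard's inequality give $|a_m|=1/\det H\ge5^{-m-1}$.

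The entry of $\bu_\Lambda(\omega)$ at the word $j_1\cdots j_m$ is $a_mJ^{-m/2}\omega_{j_1}\cdots\omega_{j_m}$. In the matricization for mode $0$, keep the rows given by words of $m$ distinct letters and the columns given by multi-indices with exactly $m$ ones. This submatrix has $\binom Jm$ columns with disjoint supports, each of squared norm $a_m^2\,m!\,J^{-m}$. Any approximation of rank at most $\frac12\binom Jm$ therefore has a squared error of at least
\[
 \frac{a_m^2}2\prod_{i=0}^{m-1}\Bigl(1-\frac iJ\Bigr)\ge\frac{a_m^2}2\,\frac{m!}{m^m}\ge\frac1{50}(25e)^{-m}>81^{-m-1}.\qedhere
\]
\end{proof}

\begin{remark}
In Algorithm~\ref{alg:main} we have $\norm{\bu-\bR_{\Lambda^{k+1}}\bu}\le\varepsilon_k$. For \eqref{eq:param}, part (i) with $Q=J+1$ thus bounds all ranks in Theorem~\ref{thm:main}(iii) by
\[
 10\kappa(J+1)^m\,\cR\bigl(\bu,c\,\varepsilon_k/(4\sqrt\kappa)\bigr),\qquad m=\lceil\kappa\ln(2\sqrt\kappa/c)\rceil .
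\]
For fixed $J$, no hypothesis on Galerkin solutions is therefore needed. The example in (ii) has the algebraic structure of the parametric problem, but we do not claim that it arises from a diffusion coefficient.
\end{remark}

\subsection{A scheme without Galerkin solves}

To avoid the factor $(J+1)^m$, we refine in every Richardson step and tie the rank to the refinement. Let $\phi\colon\N\to[1,\infty)$ be nondecreasing and unbounded. The value $\phi(R)$ is the number of indices regarded as equally expensive as the rank $R$. Set
\[
 \varepsilon_k=2^{-k}\norm\bbf/\gamma,\qquad\zeta_k=\varepsilon_k/(224\kappa^2),\qquad m=\lceil4\kappa\ln(8\kappa)\rceil .
\]
We call a pass through the outer loop of Algorithm~\ref{alg:coupled} a \emph{phase}, and a pass through the loop over $n$ a \emph{trial}. Indices added in rejected trials are kept, so that $\Lambda$ only grows.

\begin{algorithm}[ht]
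\caption{Coupled adaptation of discretization and rank}\label{alg:coupled}
\begin{algorithmic}[1]
\State $\Lambda\gets\emptyset$, $\bw_0\gets0$, $b\gets\phi(1)$
\For{$k=0,1,2,\dots$}
 \For{$n=0,1,2,4,8,\dots$}
  \State $b\gets b+n$, \ $R\gets\max\{R'\in\N:\phi(R')\le b\}$, \ $\bz\gets\bw_k$
  \For{$i=1,\dots,m$}
   \State $\br\gets\ResApprox(\bz,\Gamma\zeta_k)$
   \State \textbf{if} $n>0$ and $\br\ne0$ \textbf{then} $\Lambda\gets\Sweep\bigl(\br,\Lambda,\norm\br^2/(64\kappa^2n)\bigr)$
   \State $\bz\gets\Trunc_R(\bz+\Gamma^{-1}\bR_\Lambda\br)$
  \EndFor
  \If{$\norm{\ResApprox(\bz,\gamma\varepsilon_k/8)}\le3\gamma\varepsilon_k/8$}
   \State accept $\bw_{k+1}\gets\bz$ and leave the loop over $n$
  \EndIf
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:coupled}
Assume \eqref{eq:ell}, and let $\phi$ be as above. Every phase of Algorithm~\ref{alg:coupled} terminates, and $\norm{\bu-\bw_k}\le\varepsilon_k$ for all $k$. Throughout phase $k$, every iterate is supported in $[\Lambda]$ and has rank at most $R$, where
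\begin{equation}\label{eq:coupled}
 |\Lambda|+\phi(R)\le C\,b_k,\qquad b_k=\cN(\bu,c\,\varepsilon_k)+\phi\bigl(\lceil\kappa\,\cR(\bu,c\,\varepsilon_k)\rceil\bigr).
\end{equation}
The phase uses at most $C(1+\ln b_k)$ residual approximations. Here $c=1/(320\kappa^2)$, and $C$ depends only on $\kappa$.
\end{theorem}

\begin{proof}
We have $\norm\bu\le\varepsilon_0$, and acceptance implies $\norm{\bA(\bu-\bz)}\le\gamma\varepsilon_k/2$. This gives the error bounds. The statements on supports and ranks follow from Lemma~\ref{lem:trunc}, since $\Lambda$ and $R$ never decrease. Let $\Lambda^k$ be the discretization at the start of phase $k$.

We claim that a trial in phase $k$ is accepted if
\begin{equation}\label{eq:success}
 R\ge\kappa\,\cR(\bu,\zeta_k)\quad\text{and}\quad n\ge|S\setminus\Lambda^k|\ \text{ for some $S$ with }\cE(S)\le\zeta_k^2 .
\end{equation}
To see this, restrict a $\zeta_k$-approximation of $\bu$ of rank at most $\cR(\bu,\zeta_k)$ to $[S]$. This gives $\bv\in\ell_2([S])$ with $\kappa\rank(\bv)\le R$ and $\norm{\bu-\bv}\le2\zeta_k$. Consider one inner step, with $d=\norm{\bu-\bz}$ and $\by=\bz+\Gamma^{-1}\br$, and let $\bar\Lambda$ be the discretization after line~7. Then
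\[
 \norm{\by-\bv}\le q^2d+3\zeta_k,\qquad\norm\br\le\Gamma(d+\zeta_k),
\]
and the argument of $\Trunc_R$ is $\bR_{\bar\Lambda}\by$. With the coordinate projection $\bP$ onto $[\bar\Lambda]\cup[S]$, we have
\[
 \bR_{\bar\Lambda}\by-\bv=\bP(\by-\bv)-\Gamma^{-1}\bR_S(\Id-\bR_{\bar\Lambda})\br .
\]
By Lemma~\ref{lem:sweep}, the last term has norm at most $\norm\br/(8\kappa\Gamma)$. If no sweep is performed, it vanishes, since then $S\subseteq\Lambda^k$ or $\br=0$. By Lemma~\ref{lem:trunc} and \eqref{eq:q}, the error after the step is at most
\[
 2\zeta_k+q^{-1}\Bigl(q^2d+3\zeta_k+\frac{d+\zeta_k}{8\kappa}\Bigr)\le\Bigl(1-\frac1{4\kappa}\Bigr)d+7\zeta_k .
\]
After $m$ steps it is at most $\varepsilon_k/(8\kappa)+28\kappa\zeta_k=\varepsilon_k/(4\kappa)$. The exact residual then has norm at most $\gamma\varepsilon_k/4$, and the trial is accepted. Since \eqref{eq:success} holds for large $n$, every phase terminates.

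Now fix $k$. We have $\cE(\Lambda^l)\le\varepsilon_l^2$, so Lemma~\ref{lem:sum} applies with $t_l=\zeta_l^2$, $\rho=\frac12$ and $L=(224\kappa^2)^2$. As $\zeta_k/\sqrt2\ge c\,\varepsilon_k$, the numbers $n_l^*=|S^l\setminus\Lambda^l|$ satisfy
\[
 \sum_{l\le k}n_l^*\le11L\,\cN(\bu,c\,\varepsilon_k).
\]
Let $\Phi=\phi(\lceil\kappa\cR(\bu,c\,\varepsilon_k)\rceil)$. By \eqref{eq:success}, a trial in a phase $l\le k$ is accepted if $b\ge\Phi$ and $n\ge n_l^*$.

Initially $1\le b\le\Phi$, and each update at most triples $b$. Hence $b\le3\Phi$ up to and including the first trial with $b\ge\Phi$. Any later trial with $n>0$ in phase $l$ directly follows a rejected trial of the same phase with $b\ge\Phi$. The parameter $n'$ of that trial satisfies $n'<n_l^*$, so that $n=\max\{1,2n'\}\le2n_l^*$. Within a phase, these values of $n$ are distinct powers of two and sum to at most $4n_l^*$. Up to the end of phase $k$, therefore,
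\[
 b\le3\Phi+44L\,\cN(\bu,c\,\varepsilon_k).
\]
By Lemma~\ref{lem:sweep}, each sweep adds at most $64\kappa^2n$ indices, and hence $|\Lambda|\le64\kappa^2mb$. Together with $\phi(R)\le b$, this proves \eqref{eq:coupled}. Finally, a phase has at most $2+\log_2b$ trials, each with $m+1$ residual approximations.
\end{proof}

If the type of decay of the singular values is known, $\phi$ can be matched to it. For exponential decay, this yields the bounds of Corollary~\ref{cor:pde} for all iterates, under assumptions on $\bu$ only.

\begin{cor}
For the problem \eqref{eq:param}, let $\norm{\pi^{(0)}(\bu)}_{\cA^{s_1}}\le M_1$ and $\sigma_{t,i}(\bu)\le Me^{-c_0i^\beta}$ for all $t,i$. There is $\theta_0>0$, depending only on $\kappa,s_1,M,c_0,\beta$, such that for $\phi(R)=\exp(\theta R^\beta)$ with $0<\theta\le\theta_0$, all iterates $\bz$ of Algorithm~\ref{alg:coupled} in a phase with $\varepsilon_k\le1$ satisfy
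\[
 |\Lambda|\lesssim\varepsilon_k^{-1/s_1}+J(1+|\ln\varepsilon_k|),\qquad\rank(\bz)\lesssim(1+|\ln\varepsilon_k|+\ln J)^{1/\beta}.
\]
The constants depend only on $\theta,\kappa,s_1,M_1,M,c_0,\beta$.
\end{cor}

\begin{proof}
By \eqref{eq:exp}, $\lceil\kappa\cR(\bu,c\,\varepsilon_k)\rceil^\beta\le C_1\ln(eJ/\varepsilon_k)$, with $C_1$ depending only on $\kappa,M,c_0,\beta$. Let $\theta_0=\min\{1,1/s_1\}/(2C_1)$. The second term of $b_k$ is then at most $(eJ\varepsilon_k^{-1/s_1})^{1/2}\le J+\varepsilon_k^{-1/s_1}$. The first is bounded by \eqref{eq:Nparam}, where $\norm\bu\le M_1$. The assertions follow from $|\Lambda|\le Cb_k$ and $\theta R^\beta\le\ln(Cb_k)$.
\end{proof}

\subsection{A lower bound}

We finally show that \eqref{eq:coupled} cannot be split into separate bounds for general operators, even if coarsening is allowed. Let $J=1$ and $\cG_0=\cG_1=\N_0$ with trivial orders. For $n_1,n_2\in\N$, consider the orthonormal tensors
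\[
 \bd_1=n_1^{-1/2}\sum_{i=1}^{n_1}\ue_i\otimes\ue_0,\qquad\bd_2=n_2^{-1/2}\sum_{i=1}^{n_2}\ue_i\otimes\ue_i ,
\]
and let $\bbf=\bd_1+\bd_2$. For all $\tau>0$ we have $\cR(\bd_1,\tau)=1$ and $\cN(\bd_2,\tau)\le2n_2$.

\begin{theorem}\label{thm:lower}
Consider a deterministic method that knows $\bbf$ and accesses $\bA$ only through exact products $\bA\bw$. Suppose that it returns an approximation of $\bA^{-1}\bbf$ with error at most $\frac12$ for every self-adjoint $\bA$ with spectrum in $[\frac14,3]$. Then there is such an $\bA$ for which one of the following holds:
\begin{enumerate}[{\rm(a)}]
\item $\bu=\bd_1$, and the ranks of the iterates sum to more than $n_2/9$;
\item $\bu=\bd_2$, and the iterates together use more than $n_1/9$ indices in mode $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bh=(\bd_1-\bd_2)/\sqrt2$ and $\bA_0=\Id-\bh\bh^\top+\frac12\bbf\bbf^\top$. This singular operator has norm $2$ and satisfies $\bA_0\bd_1=\bA_0\bd_2=\bbf$.

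Call a family of tensors \emph{small} if their ranks sum to at most $n_2/9$ and they use at most $n_1/9$ indices in mode $0$. Let $W$ be the span of a small family. By the Cauchy--Schwarz inequality, applied to entries for $i=1$ and to singular values for $i=2$,
\begin{equation}\label{eq:small}
 |\langle\bw,\bd_i\rangle|\le\tfrac13\norm\bw,\qquad\bw\in W,\ i=1,2 .
\end{equation}
Let $\Pi_i$ be the orthogonal projection onto $W+\mathbb R\bd_i$, and set $\bA_i=\bA_0+\Id-\Pi_i$. Then $\bA_i=\bA_0$ on $W$, $\bA_i\bd_i=\bbf$, and $\norm{\bA_i}\le3$.

The elements of $W+\mathbb R\bd_1$ orthogonal to $\bd_1$ have the form $\bw'=\bw-\langle\bw,\bd_1\rangle\bd_1$ with $\bw\in W$. By \eqref{eq:small}, they satisfy $|\langle\bw',\bd_2\rangle|^2\le\frac18\norm{\bw'}^2$. Thus $\norm{\Pi_1\bh}^2\le\frac12(1+\frac18)=\frac9{16}$, and the same argument applies to $\Pi_2$. Since $\norm{P+P'}\le1+\norm{PP'}$ for orthogonal projections $P,P'$, we obtain
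\[
 \bA_i\ge2\Id-\bh\bh^\top-\Pi_i\ge\tfrac14\Id .
\]
So both $\bA_1$ and $\bA_2$ are admissible.

Now run the method and answer each request $\bw$ by $\bA_0\bw$, for as long as the iterates form a small family. If they always do, let $W$ be their span. The run then coincides with the one for $\bA_1$, and its result lies in $W$. By \eqref{eq:small}, the result has distance at least $\sqrt{8/9}$ from $\bd_1$, a contradiction. Hence there is a first iterate with which the family ceases to be small. Let $W$ be the span of the earlier ones. Up to and including that iterate, the method behaves identically for $\bA_1$ and $\bA_2$. If the condition on ranks is violated, (a) holds for $\bA_1$. Otherwise (b) holds for $\bA_2$.
\end{proof}

Take $n_1=n^2$ and $n_2=n$. A method with at most $K$ iterates then has an iterate that exceeds the optimal rank or the optimal size by a factor of at least $n/(18K)$, whatever tolerance is used in the benchmarks. This factor is unbounded when $K=o(n)$. In particular, it is unbounded when $K$ is polylogarithmic in the number of indices needed to represent $\bu$.

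\section{Conclusion}

Bulk chasing on Cartesian product sets can be carried out with a loss that does not depend on the number of modes. For symmetric elliptic operators, this leads to nested discretizations and final ranks that are quasi-optimal for each individual solution, uniformly in the tensor order. Intermediate ranks can be controlled either through the Galerkin solutions or, jointly with the discretization size, through the exact solution alone. Theorems~\ref{thm:gal} and~\ref{thm:lower} show why some such qualification is needed.

Several questions remain. We have not optimized the dependence of the constants on $\kappa$, and the methods have not been tested numerically. A bound on the total work requires a concrete residual approximation; the tree-structured index sets used for this purpose in \cite{BV} are covered by our setting. Finally, Theorem~\ref{thm:lower} concerns general operators. It leaves open whether the special form \eqref{eq:param} permits separate bounds for all iterates, uniformly in $J$ and without prior knowledge of the decay of singular values.

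\end{document}
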